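# The Rate-Distortion Function of Multi-Terminal Compressed Sensing Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least mean square error with which a memoryless multi-terminal source can be recovered from separate linear measurements, when the measurement matrices and the block-length are optimized. It is shown that this rate-distortion function cannot be computed, even for jointly Gaussian sources. First, there is an absolute constant $c>0$ such that no algorithm approximates it within $c$ for two vector terminals, measurement rates $1/2$, and covariance eigenvalues in $[1/2,2]$. Second, there is a single source with rational covariance, measured by two sensors, whose rate-distortion curve leaves its cut-set bound at a rate that is not the limit of any computable sequence. Finally, the curve is determined exactly for scalar terminals that observe a common Gaussian signal plus private ones. From four terminals on, it has infinitely many corners.

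**Index Terms:** Multi-terminal compressed sensing, rate-distortion function, distributed Karhunen–Loève transform, uncomputability, nonlocal games, fusion frames.

## I. Introduction

Let $(X,Y)$ be a pair of correlated random vectors, and suppose that two terminals observe $n$ independent samples $X^n$ and $Y^n$. They send linear measurements $AX^n$ and $BY^n$ to a fusion center, which estimates both signals. The rates $\rho_x,\rho_y$ count measurements per source component. The least mean square error achievable at these rates is the rate-distortion function $D(\rho_x,\rho_y)$.

This function is the basic design curve of a sensor network with linear sensors. It tells how many measurements spatial correlation can save when some error is tolerated. A location without a sensor is a terminal of rate zero.

The zero-distortion end of the curve is governed by the Rényi information dimension. For one terminal, this was shown by Wu and Verdú [1] and made algorithmic by Donoho, Javanmard and Montanari [2]. For several terminals, following the distributed model of [3], Haghighatshoar [4] showed that spatially coupled message passing attains a Slepian–Wolf type region for linearly correlated sources. He also obtained the rate-distortion curve of message passing with i.i.d. Gaussian matrices. This leaves the question of the best curve over all matrices.

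The simplest linearly correlated sources are Gaussian. Their optimal decoder is linear, so the whole difficulty lies in the matrices. For one terminal the answer is the Karhunen–Loève transform. For several terminals and $n=1$, the problem is the distributed Karhunen–Loève transform of Gastpar, Dragotti and Vetterli [5], who gave a locally optimal algorithm; see also [6]. Luo, Giannakis and Zhang [7] showed that the corresponding one-shot estimation problem is NP-hard. Such results are compatible with a single-letter formula for $D$, and one might expect long blocks to smooth the problem.

In this paper we show that no formula that can be evaluated describes $D$, even approximately and even for two terminals (Theorem 1). We then construct one source whose curve is uncomputable (Theorem 2). We also solve the Gaussian version of the common-plus-private signal model of [3], [4] for any number of terminals (Theorem 3).

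The source of hardness is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [8] and its refinements [9], [10], although our problem is entirely classical. Undecidability is known for network coding [11] and for membership in quantum correlation sets of fixed size [12]. The closest work is the recent preprint [13] on Gaussian network capacity, which passes from the halting problem to orthogonality constraints of bounded degree. Our Lemma 1 is a step of the same kind and is not claimed as new. The work here lies in fitting arbitrarily many constraints into two terminals with a constant gap, and in fitting all instances into one source.

## II. Rate-Distortion Function and Systems of Projections

### A. The Rate-Distortion Function

A source with $k$ terminals is a centered Gaussian vector $X=(X_1,\dots,X_k)$, with $X_j\in\mathbb R^{p_j}$, covariance $\Sigma\succ0$ and precision matrix $J=\Sigma^{-1}$. Put $p=\sum_jp_j$. Terminal $j$ reports $A_jX_j^n$, where $A_j$ is any real matrix with at most $\rho_jnp_j$ rows. For $\rho\in[0,1]^k$ define
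$$
D_n(\rho)=\min_{A_1,\dots,A_k}\frac1{np}\,\mathbb E\big|X^n-\mathbb E[X^n\mid A_1X_1^n,\dots,A_kX_k^n]\big|^2,
\qquad D(\rho)=\inf_nD_n(\rho).
$$

We write $\tau$ for the normalized trace, $\langle Z,Z'\rangle=\tau(Z^*Z')$, $\|Z\|^2=\langle Z,Z\rangle$, and $\|Z\|_{\rm op}$ for the operator norm. Projections are orthogonal. A matrix acting on one sample is identified with its tensor product with $I_n$.

Let $Q_j$ be the projection onto $\ker A_j$, and let $Q=\bigoplus_jQ_j$. The error covariance is the pseudoinverse $(QJQ)^+$, so the distortion is $\tau((QJQ)^+)$. If $J=I+H$ with $\|H\|_{\rm op}\le1/2$, the Neumann series gives, in operator norm,
$$
(QJQ)^+=Q-QHQ+QHQHQ+O(\|H\|_{\rm op}^3). \tag{1}
$$

We use four elementary properties.

- The sequence $nD_n$ is subadditive, so $D=\lim_n D_n$. One may take $\operatorname{rank}A_j=\lfloor\rho_jnp_j\rfloor$.
- Deleting one measurement raises the total error by at most $\|\Sigma\|_{\rm op}$. Hence $D$ is Lipschitz in $\rho$. By time sharing it is convex.
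- If $(1-t)\Sigma\preceq\Sigma'\preceq(1+t)\Sigma$, the same inequalities hold for $D$. Indeed, the error of a fixed linear scheme is a positive linear function of the covariance.
- For rational data, each $D_n(\rho)$ is computable, by the Tarski–Seidenberg theorem.

### B. Cover Systems

A *cover system* is a finite family $\mathcal S$ of subsets of $\{1,\dots,N\}$. Its *defect* is
$$
\operatorname{def}(\mathcal S)=\inf_n\ \min_{E_1,\dots,E_N}\ \frac1N\sum_{S\in\mathcal S}\Big\|\sum_{u\in S}E_u-I\Big\|^2, \tag{2}
$$
where the $E_u$ are $n\times n$ projections. It has *degree* at most $\Delta$ if every set has at most $\Delta$ elements and every element lies in at most $\Delta$ sets. Real and complex projections give the same defect, since $\mathbb C^n$ can be viewed as $\mathbb R^{2n}$.

The symbol $\mathcal M$ denotes some tracial ultraproduct of complex matrix algebras whose sizes tend to infinity [14]. We use the following standard facts. The algebra $\mathcal M$ is a $\mathrm{II}_1$ factor. Its projections lift to sequences of matrix projections. Nonzero corners, matrix amplifications and weighted finite direct sums of such algebras embed in such an algebra, preserving the normalized trace. In particular, $\operatorname{def}(\mathcal S)=0$ exactly when the equations $\sum_{u\in S}E_u=I$ have a solution in projections of some $\mathcal M$.

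A synchronous game with $\kappa$ answers is specified by a finite multiset $\mathcal E$ of question pairs and a set $\mathcal L_e\subseteq[\kappa]^2$ of losing answers for each $e\in\mathcal E$. Its *loss* is
$$
\inf\ \frac1{|\mathcal E|}\sum_{e=(x,y)\in\mathcal E}\ \sum_{(a,b)\in\mathcal L_e}\tau(P^x_aP^y_b),
$$
where the infimum is over matrix projections of any common size with $\sum_aP_a^x=I$ for every question $x$.

**Fact 1** ([8], [9]; see [15, Section 1 and Theorem 2.2]). *There are an absolute constant $\kappa$ and an algorithm that turns a Turing machine into a synchronous game with $\kappa$ answers. The loss is $0$ if the machine halts, and at least $1/2$ otherwise.*

**Fact 2** ([10]). *Deciding whether a synchronous game has loss $0$ is $\Pi_2$-complete. In particular, it is undecidable even with an oracle for the halting problem.*

**Lemma 1.** *From a game with $\kappa$ answers one can compute a cover system $\mathcal S$ of degree at most $\Delta_\kappa$ with the following properties. If the loss is $0$, then $\operatorname{def}(\mathcal S)=0$. In all cases the loss is at most $C_\kappa\operatorname{def}(\mathcal S)^{1/4}$. The constants depend only on $\kappa$.*

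The proof is in Appendix A.

**Remark 1.** The link with sensing is easiest to see when each variable has its own scalar terminal. Let $n_{uv}$ count the sets containing both $u$ and $v$. Put $J_{uu}=1+\epsilon^2n_{uu}$ and $J_{uv}=\epsilon\sqrt{n_{uv}}$ for $u\ne v$. By (1), the distortion is
$$
\tau(Q)+\frac{\epsilon^2}N\Big(\sum_{S\in\mathcal S}\Big\|\sum_{u\in S}Q_u-I\Big\|^2-|\mathcal S|\Big)+O(\epsilon^3).
$$
With only two terminals this argument fails, because each encoder can mix all the variables that it holds.

## III. Statement of the Results

### A. Two Terminals

**Theorem 1.** *There are an absolute constant $c>0$ and an algorithm with the following property. Given a Turing machine, the algorithm outputs a rational number $D_*$ and a two-terminal Gaussian source with rational covariance $\frac12I\preceq\Sigma\preceq2I$, such that*
$$
D(\tfrac12,\tfrac12)<D_*-c\quad\text{if the machine halts},\qquad
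D(\tfrac12,\tfrac12)>D_*+c\quad\text{otherwise}.
$$
*Hence no algorithm approximates $D(\frac12,\frac12)$ within $c$ on this class of sources.*

The proof passes through an intermediate problem.

**Definition 1.** A *block problem* with $r$ blocks and bound $M$ consists of real $m\times m$ matrices $B_{ab}$, for $1\le a<b\le r$, and symmetric $m\times m$ matrices $h_a$. All have algebraic entries and operator norm at most $M$. Its *value* is
$$
v=\inf_n\ \min_{P_1,\dots,P_r}\ \sum_{a<b}\|P_aB_{ab}+B_{ab}P_b-B_{ab}\|^2+\sum_a\tau(h_aP_a), \tag{3}
$$
where the $P_a$ are projections on $\mathbb R^m\otimes\mathbb R^n$.

**Proposition 1.** *There is an absolute constant $r$ with the following property. For all $\Delta$ and $\eta>0$, there are $M=M(\Delta,\eta)$ and an algorithm that maps each cover system of degree at most $\Delta$ to a rational $v_0$ and a block problem with $r$ blocks and bound $M$, such that*
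$$
|v+v_0-\operatorname{def}(\mathcal S)|\le\eta .
$$

**Proposition 2.** *For all $r$, $M$ and $\eta>0$, there are a rational $\alpha=\alpha(r,M,\eta)>0$ and an algorithm that maps each block problem with $r$ blocks and bound $M$ to a rational $D_1$ and a two-terminal source with rational covariance $\frac12I\preceq\Sigma\preceq2I$, such that*
$$
|D(\tfrac12,\tfrac12)-D_1-\alpha v|\le\alpha\eta .
$$

These are proved in Appendices B and C. It is essential that $r$, $M$ and $\alpha$ do not depend on the size of the instance.

*Proof of Theorem 1.* Fact 1 and Lemma 1 give absolute constants $\Delta$ and $\gamma>0$, with $\gamma$ rational, and a cover system of degree at most $\Delta$. Its defect is $0$ if the machine halts and at least $\gamma$ otherwise. Apply both propositions with $\eta=\gamma/8$. Then
$$
\big|D(\tfrac12,\tfrac12)-D_1+\alpha v_0-\alpha\operatorname{def}(\mathcal S)\big|\le\alpha\gamma/4 .
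$$
Take $D_*=D_1-\alpha v_0+\alpha\gamma/2$ and $c=\alpha\gamma/5$. ∎

**Remark 2.** Theorem 1 limits both halves of any coding theorem.

- Consider any algorithm that lists valid lower bounds on $D$. For some source in the class, every listed bound is below $D-c$. Otherwise the non-halting machines could be enumerated.
- Consider any computable function $n(p)$. For some source in the class, $D_n>D+c$ for every $n\le n(p)$. Otherwise halting could be decided.

### B. A Single Source

Theorem 1 still allows each source to have a computable curve of its own. This also fails once the fusion center must estimate a location that has no sensor.

**Theorem 2.** *There are a three-terminal Gaussian source $(X,Y,T)$ with rational covariance, rational rates $\bar\rho_x,\bar\rho_y$, and an affine function $D_0$ with rational coefficients, such that $D(\rho_x,\rho_y,0)\ge D_0(\rho_x,\rho_y)$ everywhere and*
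$$
\{\rho_x:\ D(\rho_x,\bar\rho_y,0)=D_0(\rho_x,\bar\rho_y)\}=[\rho^*,\bar\rho_x].
$$
*The critical rate $\rho^*$ is not the limit of any computable sequence of rationals. Consequently, no algorithm, given rationals $\rho_x$ and $\varepsilon>0$, computes $D(\rho_x,\bar\rho_y,0)$ within $\varepsilon$.*

A *presentation* is a finite list of polynomial equations, with rational coefficients, in finitely many noncommuting variables and their adjoints. A *solution* assigns to the variables elements of some $\mathcal M$, of operator norm at most one, that satisfy the equations. The next proposition is proved in Appendix D.

**Proposition 3.** *There is a presentation that has solutions and requires one of its variables, $F_0$, to be a projection, such that*
$$
\Omega=\sup_{\text{solutions}}\tau(F_0)
$$
*is not the limit of any computable sequence of rationals.*

*Proof of Theorem 2.*

*Step 1: the cut-set bound and its equality case.* Let $C$ and $K$ be rational $p_x\times p_y$ matrices, chosen below, with $\|C\|_{\rm op}\le1/2$ and $\|K\|_{\rm op}\le1/4$. Put
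$$
J_{xy}=\begin{pmatrix}I&-C\\-C^*&I\end{pmatrix},\qquad
L=\begin{pmatrix}I&-K\\-K^*&I\end{pmatrix},
$$
and let $(X,Y)$ have precision matrix $J_{xy}$. The rational matrix $2L^*L-I$ is positive definite. By rational diagonalization and the four-square theorem, it equals $B^*B$ for a rational matrix $B$ with some number $p_t$ of rows. Let $T$ be $B\binom XY$ plus independent standard Gaussian noise.

When $T$ is not measured, the total error of the three terminals equals $np_t$ plus twice the error in estimating $(X^n-KY^n,\ Y^n-K^*X^n)$.

We have $X^n=CY^n+\xi$, with $\xi$ standard Gaussian and independent of $Y^n$. Therefore
$$
X^n-KY^n=(I-Q_x)X^n+Q_x\xi+(Q_xC-K)Y^n .
$$
The decoder knows the first term. The second is independent of $Y^n$ and the measurements jointly. The error in estimating this vector is thus
$$
\operatorname{Tr}Q_x+\operatorname{Tr}\big[(Q_xC-K)E_y(Q_xC-K)^*\big],
$$
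where the error covariance $E_y$ of $Y^n$ satisfies $\frac23Q_y\preceq E_y\preceq2Q_y$. The other vector is treated symmetrically. It follows that
$$
D(\rho_x,\rho_y,0)\ge D_0(\rho_x,\rho_y):=\frac{p_t+2p_x(1-\rho_x)+2p_y(1-\rho_y)}{p_x+p_y+p_t}.
$$

The excess distortion of a scheme lies between two positive constant multiples of $1/n$ times the sum of the squared Frobenius norms of $(Q_xC-K)Q_y$ and $Q_x(CQ_y-K)$. Hence $D=D_0$ if and only if there are projections $Q_x\in M_{p_x}(\mathcal M)$ and $Q_y\in M_{p_y}(\mathcal M)$, of normalized traces $1-\rho_x$ and $1-\rho_y$, with $Q_xCQ_y=KQ_y=Q_xK$. For necessity, take the ultraproduct of optimal schemes. For sufficiency, lift the projections, pass to real matrices, and use the continuity of $D$. The two equations are equivalent to
$$
KQ_y=Q_xK,\qquad Q_x(C-K)Q_y=0. \tag{4}
$$

*Step 2: making the presentation quadratic.* Take the presentation of Proposition 3. Introduce unknowns $Z_i$ for its variables, their adjoints, and all subwords of its monomials. Put $Z_0=I$, and include $Z_1=I-F_0$. Adjoints, products and linear relations are expressed respectively by equations of the forms
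$$
Z_i^*Z_0=Z_0^*Z_j,\qquad Z_i^*Z_j=Z_0^*Z_l,\qquad \sum_ic_iZ_0^*Z_i=0 .
$$
Give each unknown with $i\ge1$ a partner $Z_{i'}$ satisfying $Z_i^*Z_i+Z_{i'}^*Z_{i'}=Z_0^*Z_0$. This expresses the norm bound.

The presentation has now become
$$
Z^*\Phi_jZ=0\quad(1\le j\le s),\qquad Z_0=I, \tag{5}
$$
for a column $Z$ with entries $Z_0,\dots,Z_d$ and rational matrices $\Phi_j$, not necessarily symmetric. By summing the partner equations, we may include $\Phi_1=\operatorname{diag}(-d/2,1,\dots,1)$.

For a projection $R$ in a matrix algebra over $\mathcal M$, write $\dim R=\sum_i\tau(R_{ii})$. Let $e$ be the projection onto coordinate $0$, and put $\theta=1+d/2$. If $R\Phi_1R=0$, then $R=\theta ReR$. Thus $w=\sqrt\theta\,Re$ is a partial isometry with $ww^*=R$ and $w^*w\le e$. So $\dim R\le1$, with equality exactly when $\theta R_{00}=I$.

Consequently, if $\dim R=1$ and $R\Phi_jR=0$ for all $j$, then column $0$ of $\theta R$ is a solution $Z$ of (5), and $R=ZZ^*/\theta$. Conversely, every solution gives such a projection.

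*Step 3: choosing $K$ and $C$.* Let $Y$ consist of $2s+1$ blocks of dimension $d+1$, labelled $0,1,\dots,s,1',\dots,s'$. Let $X$ have the same blocks and one further coordinate $\star$.

On the diagonal blocks, let $K$ be distinct small positive rational multiples of the identity, and let it vanish elsewhere. Let $C-K$ be a small positive rational multiple of the matrix $\Gamma$ whose only nonzero blocks are
$$
\Gamma_{00}=\Phi_1,\qquad \Gamma_{jj}=\Phi_j,\qquad \Gamma_{j'j}=\Gamma_{j'0}=I\quad(1\le j\le s),\qquad \Gamma_{\star0}=(0,1,0,\dots,0).
$$

The first equation of (4) and its adjoint show that $Q_y$ commutes with $K^*K$ and $Q_x$ commutes with $KK^*$. That equation is therefore equivalent to
$$
Q_y=\bigoplus_aR_a,\qquad Q_x=Q_y\oplus R_\star
$$
for projections $R_a$ on the blocks and a projection $R_\star\in\mathcal M$. The second equation of (4) then reads
$$
R_0\Phi_1R_0=0,\qquad R_j\Phi_jR_j=0,\qquad R_{j'}R_j=R_{j'}R_0=0,\qquad R_\star\Gamma_{\star0}R_0=0 .
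$$

These relations imply $\dim Q_y\le\ell:=1+s(d+1)$. Put $\bar\rho_y=1-\ell/p_y$, so that equality is required. Then $\dim R_0=1$ and $R_{j'}=I-R_j$, whence $R_0\le R_j$ for every $j$. By Step 2, $R_0$ comes from a solution of (5). The last relation says that $R_\star Z_1=0$, that is, $R_\star\le F_0$.

Conversely, given a solution and any projection $R_\star\le F_0$, take $R_j=R_0=ZZ^*/\theta$ and $R_{j'}=I-R_0$.

The set where $D=D_0$ is closed. On the line $\rho_y=\bar\rho_y$ it is therefore given by
$$
\ell\le p_x(1-\rho_x)\le\ell+\Omega .
$$
This proves the main assertion, with $\bar\rho_x=1-\ell/p_x$ and $\rho^*=1-(\ell+\Omega)/p_x$.

Finally, if the curve were computable, one could list the rationals $\rho_x<\bar\rho_x$ at which $D>D_0$. Their running maximum would converge to $\rho^*$, which is impossible. ∎

**Remark 3.** For this one source, the finite block-length loss $\sup_\rho(D_n-D)$ is not bounded by any computable sequence tending to zero.

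**Remark 4.** The terminals in Theorems 1 and 2 are vector valued, and we have not estimated $c$ or the dimensions. Theorem 2 can be read as a two-terminal result with a positive definite weighted error. We do not know whether one two-terminal source suffices for the unweighted error.

## IV. An Exactly Solvable Source

### A. Signal Model

Let $k\ge2$ scalar terminals observe $X_j=\sqrt\sigma\,Z_0+Z_j$, where $\sigma>0$ and $Z_0,\dots,Z_k$ are independent standard Gaussians. Let $\Lambda_k$ be the set of real $x$ for which $k$ projections on some nonzero Hilbert space sum to $xI$.

**Fact 3** (Kruglyak, Rabanovich and Samoĭlenko [16]). *We have $\Lambda_2=\{0,1,2\}$ and $\Lambda_3=\{0,1,\frac32,2,3\}$. For $k\ge4$, the set $\Lambda_k$ consists of the interval*
$$
\Big[\tfrac12\big(k-\sqrt{k^2-4k}\big),\ \tfrac12\big(k+\sqrt{k^2-4k}\big)\Big],
$$
*the forward orbits of $0$ and $1$ under $x\mapsto1+1/(k-1-x)$, and the images of these orbits under $x\mapsto k-x$. Every rational point of $\Lambda_k$ is realized in finite dimension.*

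### B. The Rate-Distortion Curve

**Theorem 3.** *Let $f(x)=(k-x)\big(1+\frac{\sigma}{1+\sigma x}\big)$. Let $\hat f$ agree with $f$ on $\Lambda_k$ and interpolate linearly across its gaps. Then*
$$
D(\rho,\dots,\rho)=\hat f(k\rho)/k\qquad(0\le\rho\le1).
$$

*Proof.* Put $P_j=I-Q_j$ and $S=\sum_jP_j$. The posterior covariance of $Z_0^n$ is $(I+\sigma S)^{-1}$. The unmeasured part of terminal $j$ is $\sqrt\sigma Q_jZ_0^n+Q_jZ_j^n$. Its second term is independent of $Z_0^n$ and the measurements. Summing over $j$ shows that the distortion is $\tau(f(S))/k$. Since
$$
f(x)=k-x-1+\frac{1+\sigma k}{1+\sigma x},
$$
the function $f$ is decreasing and strictly convex, and $\hat f$ is decreasing and convex.

Take a minimizer at block-length $n$. Differentiating along $P_j\mapsto e^{tA}P_je^{-tA}$, with $A$ antisymmetric, shows that each $P_j$ commutes with $f'(S)$. As $f'$ is injective, $P_j$ commutes with $S$. On each eigenspace of $S$, the $P_j$ therefore restrict to projections with a scalar sum. So the spectrum of $S$ lies in $\Lambda_k$, and
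$$
\tau(f(S))=\tau(\hat f(S))\ge\hat f(\tau(S))\ge\hat f(k\rho).
$$

Conversely, for rational $x\in\Lambda_k$, take matrix projections with sum $xI$. Pass to real matrices, and equalize the ranks by a direct sum over the cyclic shifts of the terminals. This attains $f(x)/k$ at rate $x/k$. Continuity and time sharing give the other rates. ∎

**Remark 5.** Projections with a scalar sum are tight fusion frames. Their role in estimation appears in [17], and the commutation argument is familiar from frame potentials [18]. Theorem 3 also covers the rates at which no such frame exists.

For $k=2$, sampling coordinates is optimal. For $k=3$, $\sigma=1$ and $\rho=1/2$, three equiangular lines in $\mathbb R^2$ give distortion $7/10$, whereas sampling gives $13/18$. For $k=4$, the curve has a corner at $4\rho=2\pm2/t$ for every integer $t\ge2$. So time sharing among schemes of bounded block-length already fails to give the whole curve of this source.

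## Appendix A. From Games to Cover Systems

We prove Lemma 1 by the expander replacement of [19]. Implied constants depend only on $\kappa$.

Each pair $e\in\mathcal E$ has two *slots*, each holding one question. On the slots holding a given question, put a graph of bounded degree whose Laplacian spectral gap is at least an absolute constant. Such graphs exist in every size and can be found by search. Impose the equations
$$
\sum_aE_{i,a}=I,\qquad E_{i,a}+E_{i',b}+E_{e,a,b}=I,\qquad E_{i,a}+\bar E_{j,a}=I .
$$
The first is imposed for every slot $i$. The second is imposed for the two slots $i,i'$ of $e$ and each $(a,b)\in\mathcal L_e$. The third is imposed whenever $j=i$ or $j$ is adjacent to $i$. The degree is bounded, and the number of variables is $\Theta(|\mathcal E|)$.

If the loss is zero, an ultraproduct of strategies gives projections with $P^x_aP^y_b=0$ for all losing pairs. These yield a solution in $\mathcal M$, so the defect is zero.

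Conversely, suppose that matrix projections give the value $\varepsilon$ in (2). We may assume $\varepsilon\le1$. By the third family of equations, the average over slots $i$ of $\sum_{j\sim i}\sum_a\|E_{i,a}-E_{j,a}\|^2$ is $O(\varepsilon)$.

For each question, select one of its slots uniformly at random. Let $\hat\imath$ be the slot selected for the question in slot $i$. By the spectral gap, the average over $i$ of
$$
\sum_a\|E_{i,a}-E_{\hat\imath,a}\|^2+\Big\|\sum_aE_{\hat\imath,a}-I\Big\|^2
$$
has expectation $O(\varepsilon)$. Fix a selection satisfying this bound.

If $S=\sum_uE_u$ is a sum of boundedly many projections, then
$$
\sum_{u\ne v}\|E_uE_v\|^2=\sum_{u\ne v}\tau(E_uE_v)=\tau(S(S-I))=O(\|S-I\|). \tag{6}
$$
We use the following rounding lemma [20, Lemma 3.5]. If $\kappa$ projections satisfy $\|E_aE_b\|\le t$ for $a\ne b$ and $\|\sum_aE_a-I\|\le t$, then they are within $O(t)$ of projections summing to $I$.

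Apply it at the selected slots to obtain a strategy $(P_a^x)$. By (6) and Cauchy–Schwarz, the average squared distance between $E_{i,a}$ and the corresponding $P_a^x$ is $O(\sqrt\varepsilon)$. Applied to the second family of equations, (6) bounds the average over $e$ of $\sum_{(a,b)\in\mathcal L_e}\tau(E_{i,a}E_{i',b})$ by $O(\sqrt\varepsilon)$. The strategy therefore has loss $O(\varepsilon^{1/4})$. ∎

## Appendix B. Reduction to a Bounded Number of Blocks

We prove Proposition 1. The idea is to force one large projection to be nearly block diagonal by making it almost commute with a bounded number of matrices. Separating representations by a spectral gap is a known device; see [22]. Implied constants depend only on $\Delta$.

Fix generators $g_1,\dots,g_d$ of $\mathrm{SL}_3(\mathbb Z)$. By property (T) [21], there is $\zeta>0$ such that
$$
\sum_j|g_jz-z|^2\ge\zeta|z|^2
$$
for every vector $z$ in every orthogonal representation without nonzero invariant vectors.

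For a prime $q$, the group acts doubly transitively on the projective plane over $\mathbb F_q$. The functions with zero sum therefore form an irreducible representation of dimension $q^2+q$. Take these representations for the first $N$ primes, and repeat each to reach a common dimension $\ell$. Call the results $\pi_1,\dots,\pi_N$, written in orthonormal bases with algebraic entries. Put $m=N\ell$ and $U_j=\bigoplus_u\pi_u(g_j)$.

There is no nonzero intertwiner between $\pi_u\otimes I_n$ and $\pi_v\otimes I_n$ when $u\ne v$. Apply property (T) to the conjugation action on off-diagonal blocks. For every matrix $P$ on $\mathbb R^m\otimes\mathbb R^n$, with block diagonal part $P^{\rm diag}$, this gives
$$
\sum_j\|U_j^*PU_j-P\|^2\ge\zeta\,\|P-P^{\rm diag}\|^2. \tag{7}
$$

Let $W$ have blocks $W_{uv}=\sqrt{n_{uv}/2}\,I_\ell$ for $u\ne v$ and $W_{uu}=0$, with $n_{uv}$ as in Remark 1. For every block diagonal projection $P=\bigoplus_uE_u$,
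$$
\frac1N\sum_{S\in\mathcal S}\Big\|\sum_{u\in S}E_u-I\Big\|^2=\|PW+WP-W\|^2+\tau(hP)+v_0, \tag{8}
$$
for a suitable rational matrix $h=\bigoplus_uh_uI_\ell$ and a rational $v_0$. Indeed, the cross terms on both sides equal $N^{-1}\sum_{u\ne v}n_{uv}\tau(E_uE_v)$, and all other terms are affine in the $\tau(E_u)$. Bounded degree gives $\|W\|_{\rm op},\|h\|_{\rm op}=O(1)$.

Now build a block problem with $r=3d+3$ blocks and a large integer parameter $\lambda$. Put $h_1=h$.

- For each $j$, take three new blocks $a<b<c$ and set $B_{1a}=B_{ab}=B_{bc}=\lambda I$ and $B_{1c}=\lambda U_j$.
- Take two further blocks $a<b$ and set $B_{1a}=B_{ab}=\lambda I$ and $B_{1b}=W$.

All other matrices are zero. A coupling $\lambda I$ contributes $\lambda^2\|P_a+P_b-I\|^2$ to (3). A coupling $\lambda U_j$ contributes $\lambda^2\|U_j^*P_1U_j+P_c-I\|^2$.

Given projections $E_u$, take $P_1=\bigoplus_uI_\ell\otimes E_u$, and alternate between $I-P_1$ and $P_1$ along the couplings $\lambda I$. All terms containing $\lambda$ vanish. By (8), $v+v_0\le\operatorname{def}(\mathcal S)$.

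Conversely, the terms of (3) without $\lambda$ are $O(1)$. So at a minimizer, the terms containing $\lambda$ are also $O(1)$. The triangle inequality gives $\|U_j^*P_1U_j-P_1\|=O(1/\lambda)$ for each $j$. It also gives $\|P_b-P_1\|=O(1/\lambda)$ for the block coupled through $W$.

By (7), $P_1$ is within $O(1/\lambda)$ of $P_1^{\rm diag}$. Rounding the eigenvalues of $P_1^{\rm diag}$ to $\{0,1\}$ produces a nearest projection to it, and this projection is block diagonal. Thus $P_1$ is within $O(1/\lambda)$ of a block diagonal projection. By (8),
$$
v+v_0\ge\operatorname{def}(\mathcal S)-O(1/\lambda).
$$
Choose $\lambda$ large in terms of $\Delta$ and $\eta$. ∎

## Appendix C. Reduction to Two Terminals

We prove Proposition 2 by two second-order perturbations, in the spirit of the Hamiltonian gadgets of [23]. Implied constants depend only on $r$ and $M$, and never on $m$ or $n$.

Let $\delta>0$ be a small rational, and put $q=rm$. Define symmetric $q\times q$ block matrices $C$ and $G$ by
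$$
C=\bigoplus_{a=1}^r aI_m,\qquad G_{aa}=a^2I_m+\delta^2h_a,\qquad G_{ab}=-\delta(b-a)B_{ab}\quad(a<b).
$$
Put $g(\Pi)=\tau(G\Pi-\Pi C\Pi C)$. Let $\beta$ be the infimum of $g$ over all $n$ and all projections $\Pi$ on $\mathbb R^q\otimes\mathbb R^n$.

*Step 1: the distortion determines $\beta$.* Give each terminal $q$ active and $q$ idle coordinates. Let $J=I+H$, where $H$ vanishes outside the active coordinates and on them equals
$$
\begin{pmatrix}\epsilon^2(2C^2-G)&\epsilon C\\ \epsilon C&\epsilon^2G\end{pmatrix}.
$$
At rates $(\frac12,\frac12)$, both $Q_x$ and $Q_y$ have rank $qn$. Let $\Pi$ and $\Pi'$ be the compressions of $Q_x$ and $I-Q_y$ to the active coordinates. Then $0\preceq\Pi,\Pi'\preceq I$. By (1), the distortion is
$$
\frac12+\frac{\epsilon^2}4\,\tau\big(G\Pi+G\Pi'-2\Pi C\Pi'C-G\big)+O(\epsilon^3).
$$

Cauchy–Schwarz, applied to $C^{1/2}\Pi C^{1/2}$ and $C^{1/2}\Pi'C^{1/2}$, bounds the trace below by $g(\Pi)+g(\Pi')-\tau(G)$. The function $g$ is concave, so its minimum over $0\preceq\Pi\preceq I$ is attained at a projection. The trace is therefore at least $2\beta-\tau(G)$.

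Conversely, for any projection $\Pi$, the choice $Q_x=\Pi\oplus(I-\Pi)$ and $Q_y=(I-\Pi)\oplus\Pi$ has the right ranks and gives $\Pi'=\Pi$. Hence
$$
D(\tfrac12,\tfrac12)=\frac12+\frac{\epsilon^2}4\big(2\beta-\tau(G)\big)+O(\epsilon^3). \tag{9}
$$

*Step 2: $\beta$ determines $v$.* For a projection $\Pi$ with blocks $\Pi_{ab}$, the identity $\Pi^2=\Pi$ gives
$$
r\,\tau(C^2\Pi-\Pi C\Pi C)=\sum_{a<b}(b-a)^2\|\Pi_{ab}\|^2 .
$$
Completing the squares yields $r\,g(\Pi)=\Psi(\Pi)-\delta^2\sum_{a<b}\|B_{ab}\|^2$, where
$$
\Psi(\Pi)=\sum_{a<b}\|(b-a)\Pi_{ab}-\delta B_{ab}\|^2+\delta^2\sum_a\tau(h_a\Pi_{aa}).
$$
We claim that
$$
\inf\Psi=\delta^2v+O(\delta^3). \tag{10}
$$

Given projections $P_a$, define
$$
\mathcal T_{ab}Z=P_aZ+ZP_b-Z=P_aZP_b-(I-P_a)Z(I-P_b).
$$
The map $\mathcal T_{ab}$ is self-adjoint, and its square is an orthogonal projection. Put $N_{ab}=\mathcal T_{ab}^2B_{ab}$. Then $\|N_{ab}\|^2=\langle N_{ab},B_{ab}\rangle$ is the $(a,b)$ term of (3).

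For the upper bound in (10), let $\Pi^0=\bigoplus_aP_a$. Let $V$ be symmetric, with zero diagonal blocks and $V_{ab}=(B_{ab}-N_{ab})/(b-a)$ for $a<b$. Since $\mathcal T_{ab}V_{ab}=0$, we have $\Pi^0V+V\Pi^0=V$, and hence $\Pi^0V\Pi^0=0$. The antisymmetric matrix $A=V\Pi^0-\Pi^0V$ therefore satisfies $A\Pi^0-\Pi^0A=V$. In operator norm,
$$
\Pi=e^{\delta A}\Pi^0e^{-\delta A}=\Pi^0+\delta V+O(\delta^2).
$$
For this projection, $\Psi(\Pi)$ equals $\delta^2$ times the objective in (3), up to $O(\delta^3)$.

For the lower bound, let $\Pi$ minimize $\Psi$ at some $n$. Comparison with the zero projection shows that $\|\Pi_{ab}\|=O(\delta)$ for $a\ne b$. Hence
$$
\tau(\Pi_{aa}-\Pi_{aa}^2)=\sum_{b\ne a}\|\Pi_{ab}\|^2=O(\delta^2).
$$
Let $P_a$ be the spectral projection of $\Pi_{aa}$ for $(1/2,1]$, and write $\|Z\|_1=\tau|Z|$. Since $|x-\mathbf 1_{x>1/2}|\le2x(1-x)$ on $[0,1]$, we have $\|P_a-\Pi_{aa}\|_1=O(\delta^2)$.

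The $(a,b)$ block of $\Pi^2=\Pi$ gives
$$
\mathcal T_{ab}\Pi_{ab}=(P_a-\Pi_{aa})\Pi_{ab}+\Pi_{ab}(P_b-\Pi_{bb})-\sum_{c\ne a,b}\Pi_{ac}\Pi_{cb}.
$$
By Hölder's inequality, $\|\mathcal T_{ab}\Pi_{ab}\|_1=O(\delta^2)$. Since $\|\mathcal T_{ab}B_{ab}\|_{\rm op}\le3M$, it follows that
$$
\langle N_{ab},\Pi_{ab}\rangle=\langle\mathcal T_{ab}B_{ab},\mathcal T_{ab}\Pi_{ab}\rangle=O(\delta^2).
$$
Consequently,
$$
\|(b-a)\Pi_{ab}-\delta B_{ab}\|^2\ge2\big\langle\delta N_{ab},\,\delta B_{ab}-(b-a)\Pi_{ab}\big\rangle-\delta^2\|N_{ab}\|^2=\delta^2\|N_{ab}\|^2-O(\delta^3).
$$
Also $\tau(h_a\Pi_{aa})=\tau(h_aP_a)+O(\delta^2)$. Summing proves (10).

*Step 3: conclusion.* Take $\epsilon=\delta^3$. Equations (9) and (10) give
$$
D(\tfrac12,\tfrac12)=\frac12-\frac{\delta^6}4\tau(G)+\frac{\delta^8}{2r}\Big(v-\sum_{a<b}\|B_{ab}\|^2+O(\delta)\Big).
$$
Choose $\delta$ so that the $O(\delta)$ term is at most $\eta/2$ in absolute value and $\|H\|_{\rm op}\le1/4$. Put $\alpha=\delta^8/(2r)$. Finally, replace $J^{-1}$ and the explicit constant by sufficiently accurate rational approximations, using the continuity in $\Sigma$ from Section II-A. ∎

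## Appendix D. A Presentation That Runs All Cover Systems

We prove Proposition 3. A cover system is written as a program, and the program is stored in the decimal digits of an eigenvalue. Finitely many equations execute all programs at once. The number $\Omega$ will be the probability that a random program succeeds, in analogy with Chaitin's halting probability [24].

### A. Programs

A *program* is a word $w=w_0\cdots w_{l-1}$ over $\{1,2,3,4\}$. It is followed by a final instruction $0$. It controls a head, starting at position $0$ on a tape of projections $E_i$, and an accumulator, starting at zero.

- Instructions $1$ and $2$ move the head right and left.
- Instruction $3$ adds the projection under the head to the accumulator.
- Instructions $4$ and $0$ assert that the accumulator equals $I$, and then clear it.

The program is *valid* if the head never goes below $0$, ends at $0$, and all the assertions hold for some projections $E_i$ in some $\mathcal M$. The empty program is invalid. Every cover system can be effectively written as a program that is valid exactly when its defect is zero.

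Encode programs injectively in $(0,1)$ by
$$
x(\varnothing)=\frac1{20},\qquad x(dw)=\frac{2d+x(w)}{10}.
$$
The weights $\nu(w)=\frac9{10}40^{-|w|}$ sum to one. We construct a presentation for which
$$
\Omega=\sum_{w\text{ valid}}\nu(w). \tag{11}
$$

### B. The Equations

The variables include unitaries $U,V$, self-adjoint elements $L,X,G,H,Y$, and projections $P,F_0,\dots,F_4$. Informally, $U$ and $V$ shift position and time, $P$ is the tape, and $F_d$ marks instruction $d$. The registers $L,X,G,H$ hold the whole program, the remaining program, the head position and the accumulator. Impose the following equations.

**(R1)** $V$ commutes with $U$ and $P$. The elements $L$ and $X$ commute with each other, with $P$, and with every $F_d$. Moreover, $L=L\sum_dF_d$.

**(R2)** For every instruction $d$ and every register $R\in\{L,X,G,H\}$,
$$
(W_d^*RW_d-R^{(d)})F_d=0,
$$
where the moves and updates are as follows.

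| $d$ | $W_d$ | $L^{(d)}$ | $X^{(d)}$ | $G^{(d)}$ | $H^{(d)}$ |
|---|---|---|---|---|---|
| 1 | $VU$ | $L$ | $10X-2I$ | $G/2$ | $H$ |
| 2 | $VU^*$ | $L$ | $10X-4I$ | $2G$ | $H$ |
| 3 | $V$ | $L$ | $10X-6I$ | $G$ | $H+P$ |
| 4 | $V$ | $L$ | $10X-8I$ | $G$ | $0$ |
| 0 | $V$ | $L$ | $L$ | $G$ | $0$ |

**(R3)** $(H-I)F_4=(H-I)F_0=(G-I)F_0=(20X-I)F_0=(Y-L)F_0=0$.

**(R4)** A $40\times40$ unitary matrix, whose entries are further variables, conjugates $I_{40}\otimes Y$ to
$$
\operatorname{diag}\Big(\tfrac{2I+Y}{10},\tfrac{4I+Y}{10},\tfrac{6I+Y}{10},\tfrac{8I+Y}{10},\tfrac I{20},\dots,\tfrac I{20}\Big).
$$

Equation (R4) gives a fixed point equation for the spectral distribution of $Y$. Iterating it shows that this distribution is $\sum_w\nu(w)\delta_{x(w)}$. Conversely, (R4) can be satisfied whenever $Y$ has this distribution, because projections of equal trace in a $\mathrm{II}_1$ factor are equivalent.

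### C. Only Valid Programs Contribute

Take any solution. By (R1) and (R3), $F_0$ commutes with $L$ and $Y$, and these two elements agree on its range. Hence
$$
\tau(F_0)=\sum_w\tau\big(F_0\mathbf 1_{\{x(w)\}}(L)\big),
$$
and the term indexed by $w$ is at most $\nu(w)$. Suppose that this term is nonzero. We show that $w$ is valid.

Put $l=|w|$ and $T=l+1$. Let $(d_t)$ be the periodic repetition of $w_0,\dots,w_{l-1},0$. Let $x_t=x(w_t\cdots w_{l-1})$ for $0\le t\le l$, also extended with period $T$. Define the projections
$$
e_t=\mathbf 1_{\{x(w)\}}(L)\,\mathbf 1_{\{x_t\}}(X).
$$
They commute with $P$ and with every $F_d$. By (R3), $e_l\ne0$.

For $d\ge1$, (R2) gives
$$
XW_dF_de_t=(10x_t-2d)\,W_dF_de_t .
$$
If $d\ne d_t$, then $|10x_t-2d|>1\ge\|X\|_{\rm op}$, so $F_de_t=0$. If $d_t\ne0$, then $x_t\ne1/20$, so $F_0e_t=0$ by (R3). Since $x(w)\ne0$, the last equation of (R1) now gives $F_{d_t}e_t=e_t$.

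The updates of $L$ and $X$ then imply $W_{d_t}e_tW_{d_t}^*\le e_{t+1}$. The traces $\tau(e_t)$ are thus nondecreasing and periodic. So they are equal, and all these inclusions are equalities. In particular, $e_0\ne0$.

Let $i_t$ be the head position after $t$ instructions, and put
$$
S_t=W_{d_{t-1}}\cdots W_{d_0}=V^tU^{i_t}.
$$
Then $e_t=S_te_0S_t^*$. Since $P$ commutes with $e_t$, the projection $S_t^*PS_t=U^{-i_t}PU^{i_t}$ commutes with $e_0$. So $E_i=U^{-i}PU^ie_0$ is a projection in the corner $e_0\mathcal Me_0$ for every visited position $i$.

Put $G_t=S_t^*GS_te_0$ and $H_t=S_t^*HS_te_0$. Multiply (R2) and (R3) by $S_t^*$ on the left and $S_te_0$ on the right.

For the position register, this gives $G_t=2^{-i_t}G_0$ and $G_l=G_{l+T}=e_0$. Hence $i_T=0$ and $G_0=e_0$. The bound $\|G\|_{\rm op}\le1$ then gives $i_t\ge0$ for all $t$.

For the accumulator, it gives $H_{t+1}=H_t$ at instructions $1$ and $2$, and $H_{t+1}=H_t+E_{i_t}$ at instruction $3$. At instructions $4$ and $0$, it gives $H_t=e_0$ and $H_{t+1}=0$. Thus $H_T=0$, and the second period verifies every assertion of $w$ in $e_0\mathcal Me_0$.

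So $w$ is valid, which proves "$\le$" in (11).

### D. Valid Programs Can Run Together

Let $w$ be valid, with tape $(E_i)$ in $\mathcal M$ and $T=|w|+1$. Work in $M_{T^2}(\mathcal M)$, with sites $(i,t)\in\mathbb Z_T^2$. Let $U$ and $V$ be the two shifts. Let $P$ be diagonal, equal to $E_i$ at $(i,t)$ and zero at unused positions.

At the site $(i_t,t)$, set $L=x(w)I$, $X=x_tI$, $G=2^{-i_t}I$ and $F_{d_t}=I$, and let $H$ be the current accumulator. The accumulator lies between $0$ and $I$, since it is a partial sum of projections whose total is $I$. Set all other entries of these variables to zero. All equations not involving $Y$ hold, and $\tau(F_0)=T^{-2}$.

Now take any finite set of valid programs, and form the direct sum of these models with weights $(|w|+1)^2\nu(w)$. The total weight is at most
$$
\sum_{l\ge1}(l+1)^2\,10^{-l}<1 .
$$
Give the remaining weight to a summand in which $U=V=I$ and the other variables vanish. Embed the sum in some $\mathcal M$.

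On the range of $F_0$, the element $L$ has mass exactly $\nu(w)$ at $x(w)$ for each chosen program. Define $Y=L$ there. On $I-F_0$, give $Y$ all the remaining atoms of $\sum_w\nu(w)\delta_{x(w)}$. Then (R3) holds and (R4) can be satisfied. The trace of $F_0$ is the total weight under $\nu$ of the chosen programs. This proves (11).

### E. The Number $\Omega$

A program is invalid exactly when its head violates the position conditions, or when there is an integer $j\ge1$ such that, in every matrix size, the total squared residual of its assertions is at least $1/j$. For fixed $j$ and fixed size, the last condition is decidable. So the invalid programs can be enumerated with a halting oracle.

Suppose that $\Omega$ were the limit of a computable sequence of rationals. The same oracle could then compute $\Omega$ to any accuracy. Given $w$, enumerate invalid programs until their total weight is certified to exceed $1-\Omega-\nu(w)$. By (11) this eventually happens, and at that point $w$ is invalid exactly when it has been listed.

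Validity would thus be decidable with a halting oracle. By Lemma 1, this contradicts Fact 2. ∎
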